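# ON THE STRONG STABILITY OF STATIONARY SOLUTIONS OF GAMES AND VARIATIONAL INEQUALITIES WITH DEGENERATE SEMIDEFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stationary solutions of variational inequalities, Nash games and generalized Nash games with nonlinear semidefinite constraints of class $C^2$. Under the Mangasarian–Fromovitz condition for each player, we characterize strong stability in Kojima's sense by Jacobians and Hessians at the solution. Multipliers need not be unique, and no symmetry, monotonicity or local optimality is assumed. The criterion has one form when each player's constraints and their perturbations involve only that player's variables, and another when they may involve the rivals' variables. A strongly stable solution is $1/2$-Hölder continuous in the data in the first case, and Lipschitz continuous in the second. The one-player case answers a problem of Matsumoto.

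**Keywords:** Nonlinear programming, semidefinite constraints, Nash equilibrium, strong stability

## 1. Introduction

We use the following notation.

- $\mathbf R_+$ : the nonnegative real numbers,
- $\mathcal S$ : a space of real symmetric block diagonal matrices with prescribed block orders (order one is allowed),
- $\mathcal S_+,\ \mathcal S_-$ : the positive and the negative semidefinite matrices in $\mathcal S$,
- $A\bullet B$ : the trace inner product,
- $\operatorname{Spec}A,\ \operatorname{Im}A,\ A^\dagger$ : the complex spectrum, the range and the Moore–Penrose inverse of $A$,
- $E^*$ : the adjoint of a linear map $E$,
- $uv^T$ : the map $z\mapsto\langle v,z\rangle u$,
- $\mathcal H=\{(X,G)\in\mathcal S_+\times\mathcal S_-: XG=O\}$.

There are $N$ players. Player $i$ chooses $x_i$ in a Euclidean space $V_i\ne\{0\}$. We write $x=(x_i,x_{-i})\in V=V_1\times\cdots\times V_N$, and $D_i$ for the derivative in $x_i$. The data are a $C^1$ map $F=(F_1,\dots,F_N):V\to V$ and $C^2$ maps
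$$c_i=(h_i,g_i):V\to Y_i=\mathbf R^{\ell_i}\times\mathcal S_i .$$
For $y=(\lambda,G)\in Y_i$ put $L_i(x,y)=F_i(x)+D_ic_i(x)^*y$. A point $x$ is a *stationary solution* of $\mathbf{Eq}(F,c)$ if every player $i$ has a *multiplier* $y_i=(\lambda_i,G_i)$ with
$$L_i(x,y_i)=0,\qquad h_i(x)=0,\qquad (g_i(x),G_i)\in\mathcal H. \tag{1}$$

If $F_i=D_if_i$, these are the first-order conditions of the game in which player $i$ minimizes $f_i$ subject to $h_i=0$ and $g_i\succeq O$. We distinguish two classes of data.

- The *separate class* $\mathcal F_s$ $(N\ge1)$: each $c_i$ depends on $x_i$ only. It contains Nash games and, for $N=1$, variational inequalities and nonlinear semidefinite programs.
- The *coupled class* $\mathcal F_c$ $(N\ge2)$: each $c_i$ may depend on all of $x$. It contains generalized Nash games.

Kojima [8] introduced strong stability and characterized it for programs with finitely many scalar constraints under the Mangasarian–Fromovitz condition. Liu [10] treated variational inequalities with such constraints, and Kojima, Okada and Shindoh [9] treated finite games. For semidefinite programs, Matsumoto [12] proved a sufficient condition under nondegeneracy and asked for a necessary and sufficient algebraic one (his Problem 3.1). He later found one for a subclass of nondegenerate programs [13].

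Sun [16] characterized strong regularity at local minimizers of semidefinite programs. Its relation to the Aubin property is studied in [2, 5], and Ma and Sun [11] proved the two equivalent at arbitrary Karush–Kuhn–Tucker points. These properties force the multiplier to be unique. With nonunique multipliers, the semidefinite results known to us rest on uniform quadratic growth [1] or on local strong monotonicity [14].

Theorem 2.4 gives an exact criterion in both classes without these restrictions. For a nondegenerate player it involves a linearized equation. For a degenerate player, in certain directions, this equation is replaced by one quadratic inequality in the separate class, and it disappears in the coupled class. As a consequence, strong stability in the coupled class implies Lipschitz stability. We claim no novelty for one player with scalar constraints. For several degenerate players the theorem appears to be new even for scalar constraints.

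Our starting point is Lemmas 2.22 and 2.24 of [12]. They give necessary conditions on limits of secants of $\mathcal H$ whose two components are normalized separately. Such limits arise at degenerate solutions, where multipliers can move much faster than $x$. We complete those conditions and prove a converse in Lemma 2.5. First we treat the case of a common normalization.

**Definition 1.1.** A pair $(A,B)\in\mathcal S\times\mathcal S$ is *attainable* at $\bar p\in\mathcal H$ if there are $p_t,p'_t\in\mathcal H$, defined for all small $t>0$, such that $p_t'\to\bar p$ and $(p_t-p'_t)/t\to(A,B)$ as $t\downarrow0$.

The attainable pairs form a closed set. Indeed, attainability means that
$$\inf_{p,p'\in\mathcal H}\big(\|p'-\bar p\|+\|(p-p')/t-(A,B)\|\big)\to0,$$
and this infimum is 1-Lipschitz in $(A,B)$. Since $\mathcal H$ is a cone, attainable pairs lie in $\Sigma=c\ell(\mathcal H-\mathcal H)$.

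For $(X,G),(X',G')\in\mathcal H$, put $\Delta X=X-X'$ and $\Delta G=G-G'$. Direct multiplication gives
$$X\,\Delta G+\Delta X\,G'=O,\qquad \Delta X\,\Delta G=-XG'-X'G, \tag{2}$$
$$G\,\Delta X\,G'=O,\qquad G\,\Delta X\,G=G\,\Delta X\,\Delta G=-GX'G,\qquad G'\Delta X\,G'=G'XG'. \tag{3}$$

As in the theory of semidefinite complementarity problems [6], we let an invertible block diagonal matrix $T$ act by $T\cdot(A,B)=(TAT^T,T^{-T}BT^{-1})$. This action preserves $\mathcal H$, $\Sigma$ and $\operatorname{Spec}(AB)$.

A point $(\bar X,\bar G)\in\mathcal H$ determines the orthogonal decomposition $\alpha=\operatorname{Im}\bar X$, $\gamma=\operatorname{Im}\bar G$, $\beta=(\alpha\oplus\gamma)^\perp$. Subscripts denote the corresponding blocks of a matrix.

**Lemma 1.2.** *Consider the conditions*
$$B_{\alpha\alpha}=O,\quad B_{\alpha\beta}=O,\quad A_{\beta\gamma}=O,\quad A_{\gamma\gamma}=O. \tag{4}$$

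*(i) Under (4), $AB$ is block upper triangular with middle diagonal block $A_{\beta\beta}B_{\beta\beta}$.*

*(ii) $\bar XB+A\bar G=O$ holds if and only if (4) holds and $\bar X_{\alpha\alpha}B_{\alpha\gamma}+A_{\alpha\gamma}\bar G_{\gamma\gamma}=O$. In that case*
$$A\bullet B=A_{\beta\beta}\bullet B_{\beta\beta}-2\bar G\bullet(A\bar X^\dagger A).$$

*(iii) If $\bar XB+A\bar G=O$ and $(A_{\beta\beta},B_{\beta\beta})\in\Sigma$, then $(A,B)$ is attainable at $(\bar X,\bar G)$.*

*Proof:* Parts (i) and (ii) follow by block multiplication. In (iii) we may assume, by closedness, that $(A_{\beta\beta},B_{\beta\beta})=p-p'$ with $p,p'\in\mathcal H$ supported on $\beta$. Put
$$\Theta=\begin{pmatrix}\frac12A_{\alpha\alpha}\bar X_{\alpha\alpha}^{-1}&O&O\\ A_{\beta\alpha}\bar X_{\alpha\alpha}^{-1}&O&O\\ A_{\gamma\alpha}\bar X_{\alpha\alpha}^{-1}&-\bar G_{\gamma\gamma}^{-1}B_{\gamma\beta}&-\frac12\bar G_{\gamma\gamma}^{-1}B_{\gamma\gamma}\end{pmatrix}.$$
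By (ii), the lower left block also equals $-\bar G_{\gamma\gamma}^{-1}B_{\gamma\alpha}$. Therefore
$$(\Theta\bar X+\bar X\Theta^T,\ -\Theta^T\bar G-\bar G\Theta)=(A,B)-(p-p').$$
With $\bar p=(\bar X,\bar G)$, take $p_t=(I+t\Theta)\cdot(\bar p+tp)$ and $p_t'=\bar p+tp'$. ∎

**Proposition 1.3.**

*(i) $\Sigma=\{(A,B):\operatorname{Spec}(AB)\subset\mathbf R_+\}$. If $\mathcal S\neq\{O\}$, the pairs with $A\bullet B>0$ are dense in $\Sigma$.*

*(ii) $(A,B)$ is attainable at $(\bar X,\bar G)$ if and only if $\bar XB+A\bar G=O$ and $\operatorname{Spec}(AB)\subset\mathbf R_+$.*

*Proof:* It suffices to consider one block. The matrices $-XG'$ and $-X'G$ in (2) are products of two positive semidefinite matrices, so their spectra lie in $\mathbf R_+$. Their product in either order is $O$. Hence they commute, and their sum has spectrum in $\mathbf R_+$. This proves the inclusion $\subset$ in (i).

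We prove $\supset$ by induction on the order. In order one, $\mathcal H-\mathcal H=\{(a,b):ab\ge0\}$. In higher order, suppose first that $\bar XB+A\bar G=O$ for some nonzero $(\bar X,\bar G)\in\mathcal H$. Then Lemma 1.2 and the induction hypothesis show that $(A,B)$ is attainable, so it lies in $\Sigma$. This applies with $(vv^T,O)$ if $Bv=0$ for some $v\ne0$, and with $(O,-vv^T)$ if $Av=0$.

Now let $A$ and $B$ be nonsingular. Take $ABv=\mu v$ with $v\ne0$ and $\mu>0$, and put $z=Bv$, so that $Az=\mu v$. If $v^Tz=0$, the preceding argument applies with $(\mu vv^T,-zz^T)$. If $v^Tz\neq0$, choose $T$ with $Tv=e_1$ and $T(z^\perp)=e_1^\perp$. Then $e_1$ is an eigenvector of both matrices of $T\cdot(A,B)$. That pair is thus a direct sum of two smaller pairs, and induction applies.

For the density statement, let $(A,B)\in\mathcal H-\mathcal H$ satisfy $A\bullet B=0$. By (2), $X\bullet G'=X'\bullet G=0$, so $AB=O$. Hence $A$ and $B$ are diagonal in a common orthonormal basis, with entries satisfying $a_jb_j=0$. An arbitrarily small change of $(a_1,b_1)$ makes $a_1b_1>0$.

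Part (ii) follows from (i), (2) and Lemma 1.2. ∎

## 2. Strong Stability of Stationary Solutions of $\mathbf{Eq}(F,c)$ under the Mangasarian–Fromovitz Condition

In this section $\mathcal F$ is either $\mathcal F_s$ or $\mathcal F_c$, and $\bar x$ is a stationary solution for $(\bar F,\bar c)\in\mathcal F$. Let $U_\delta$ be the closed ball of radius $\delta$ about $\bar x$, and put
$$\|(F,c)\|_\delta=\sup_{x\in U_\delta}\max\{\|F(x)\|,\|DF(x)\|,\|c(x)\|,\|Dc(x)\|,\|D^2c(x)\|\}.$$

**Definition 2.1.** ([8, 12]) The point $\bar x$ is *strongly stable in $\mathcal F$* if some $\delta^*>0$ has the following property. For each $\delta\in(0,\delta^*]$ there is $\varepsilon>0$ such that $\mathbf{Eq}(F,c)$ has exactly one stationary solution in $U_\delta$ whenever $(F,c)\in\mathcal F$ and $\|(F,c)-(\bar F,\bar c)\|_{\delta^*}<\varepsilon$.

Write $\bar L_i$ for the map $L_i$ of the reference data, and set
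$$\bar X_i=\bar g_i(\bar x),\qquad J_i=D_i\bar c_i(\bar x),\qquad H_i(y)=D_x\bar L_i(\bar x,y):V\to V_i,$$
$$W_i=\{w=(u,B)\in Y_i:\ J_i^*w=0,\ \bar X_iB=O\}.$$
Let $\Lambda_i$ be the set of multipliers of player $i$ at $\bar x$. Player $i$ is *nondegenerate* if $W_i=\{0\}$. We assume only the weaker Mangasarian–Fromovitz condition, stated here in dual form.

**Condition 2.2.** For every $i$, the only $(u,B)\in W_i$ with $B\preceq O$ is zero.

Under this condition each $\Lambda_i$ is compact and convex.

**Definition 2.3.** Let $a\in V$ satisfy $D\bar h_i(\bar x)a=0$, and put $A=D\bar g_i(\bar x)a$. For $y=(\lambda,G)$ put
$$q_i(a,y)=\langle a_i,H_i(y)a\rangle-2\,G\bullet(A\bar X_i^\dagger A).$$
The second term is the usual curvature term of the semidefinite cone [15]. Consider four conditions.

**(R)** There are $y=(\lambda,G)\in\Lambda_i$ and $w=(u,B)\in Y_i$ with
$$\bar X_iB+AG=O,\qquad \operatorname{Spec}(AB)\subset\mathbf R_+,\qquad H_i(y)a+J_i^*w=0 .$$

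**(S)** There are $y=(\lambda,G)\in\Lambda_i$ and a nonzero $w=(u,B)\in W_i$ with
$$\operatorname{Im}(AG)\subset\operatorname{Im}\bar X_i,\qquad AB\text{ nilpotent},\qquad q_i(a,y)\le0 .$$

**(C1)** There are $y=(\lambda,G)\in\Lambda_i$ and a nonzero $w=(u,B)\in W_i$ with
$$GAG=O,\qquad GAB=(GAB)^T\preceq O,\qquad \operatorname{Spec}(AB)\subset\mathbf R_+ .$$

**(C2)** There are distinct $y=(\lambda,G)$ and $y'=(\lambda',G')$ in $\Lambda_i$ with
$$GAG'=O,\qquad GAG\preceq O,\qquad G'AG'\succeq O .$$

A vector $a$ is *admissible for player $i$* in $\mathcal F_s$ if $D\bar h_i(\bar x)a=0$ and (R) or (S) holds. It is admissible for player $i$ in $\mathcal F_c$ if $D\bar h_i(\bar x)a=0$ and (R), (C1) or (C2) holds.

For a nondegenerate player only (R) can occur.

**Theorem 2.4.** *Under Condition 2.2, the following statements are equivalent.*

*(a) $\bar x$ is strongly stable in $\mathcal F$.*

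*(b) No nonzero $a\in V$ is admissible in $\mathcal F$ for all players.*

*(c) There is $\varepsilon>0$ such that $\mathbf{Eq}(F,c)$ has at most one stationary solution in $U_\varepsilon$ whenever $(F,c)\in\mathcal F$, $\|(F,c)-(\bar F,\bar c)\|_1<\varepsilon$, $c-\bar c$ is affine, and $F-\bar F$ is the gradient of a polynomial of degree at most two.*

*If they hold, there are $\delta^*,C>0$ with the following property. For all $(F,c),(F',c')\in\mathcal F$ sufficiently close to $(\bar F,\bar c)$ in $\|\cdot\|_{\delta^*}$, their stationary solutions $x,x'\in U_{\delta^*}$ satisfy*
$$\|x-x'\|\le C\big(\|F(x')-F'(x')\|+\|Dc(x')-Dc'(x')\|+\|c(x')-c'(x')\|^{\nu}\big), \tag{5}$$
*where $\nu=1/2$ for $\mathcal F_s$ and $\nu=1$ for $\mathcal F_c$.*

The proof is divided into lemmas. The first two concern matrices only.

**Lemma 2.5.** *Let $(\bar X,G),(\bar X,G')\in\mathcal H$ and $A,B\in\mathcal S$. Assume one of the following.*

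*(i) $G=G'$, $\bar XB=O$, $GAG=O$, $GAB\in\mathcal S_-$ and $\operatorname{Spec}(AB)\subset\mathbf R_+$.*

*(ii) $B=G-G'$, $GAG'=O$, $GAG\preceq O$ and $G'AG'\succeq O$.*

*Then, for each $\eta>0$ and all sufficiently small $t>0$, there are $(X_t,G_t),(X'_t,G'_t)\in\mathcal H$ and $s\in[t/\eta,1]$ such that the four matrices*
$$X'_t-\bar X,\qquad G'_t-G',\qquad \frac{X_t-X'_t}{t}-A,\qquad \frac{G_t-G'_t}{s}-B$$
*have norm at most $\eta$.*

*Proof:* All constructions are made block by block.

(i) Put
$$\alpha_0=\operatorname{Im}\bar X,\qquad \alpha=\alpha_0+\operatorname{Im}(AG),\qquad \gamma=\operatorname{Im}G .$$
Since $GAG=O$, we have $\alpha\perp\gamma$. Let $\beta=(\alpha\oplus\gamma)^\perp$. We have $A\gamma\subset\alpha$ by definition. Also $B\alpha\subset\gamma$, because $B\bar X=O$ and $BAG=GAB$. Thus (4) holds for this decomposition, and $\operatorname{Spec}(A_{\beta\beta}B_{\beta\beta})\subset\mathbf R_+$.

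Let $\omega$ be the orthogonal complement of $\alpha_0$ in $\alpha$. The map $R=-(AG)_{\omega\gamma}$ is onto $\omega$; let $R^+$ be a right inverse. Since $B_{\alpha_0\gamma}=O$, the matrix $K=-(GAB)_{\gamma\gamma}$ equals $R^TB_{\omega\gamma}$. It is symmetric and positive semidefinite. Hence so is $Q=(R^+)^TKR^+=B_{\omega\gamma}R^+$, and
$$B_{\omega\gamma}=(R^+)^TK=(R^+)^TB_{\omega\gamma}^TR=QR.$$

For $\theta,m>0$ put $X^\circ=\bar X+m^{-1}(Q+\theta I)^{-1}$, where the second term is supported on $\omega$. Let $B^\circ$ agree with $B$ except for the blocks
$$B^\circ_{\alpha_0\gamma}=-m^{-1}\bar X_{\alpha_0\alpha_0}^{-1}(AG)_{\alpha_0\gamma},\qquad B^\circ_{\omega\gamma}=(Q+\theta I)R$$
and their transposes. Then $\operatorname{Im}X^\circ=\alpha$ and $X^\circ(mB^\circ)+AG=O$. By Lemma 1.2(iii) and Proposition 1.3, $(A,mB^\circ)$ is attainable at $(X^\circ,G)$.

Choose $\theta$ small and then $m\geq1/\eta$ large, so that $\|X^\circ-\bar X\|<\eta$ and $\|B^\circ-B\|<\eta$. The assertion follows with $s=mt$.

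(ii) On $\operatorname{Im}G+\operatorname{Im}G'$ define quadratic forms by
$$Z[r+r']=r'^TAr',\qquad Z'[r+r']=-r^TAr\qquad(r\in\operatorname{Im}G,\ r'\in\operatorname{Im}G').$$
They are well defined because $GAG'=O$, and they are nonnegative. Extend them by zero on $\operatorname{Ker}G\cap\operatorname{Ker}G'$. This gives $Z,Z'\in\mathcal S_+$ with $ZG=Z'G'=O$. The form of $A-Z+Z'$ vanishes on $\operatorname{Im}G+\operatorname{Im}G'$.

Choose $X^\circ\succeq O$ with range $\operatorname{Ker}G\cap\operatorname{Ker}G'$ and $\|X^\circ-\bar X\|<\eta$. Since the form of $A-Z+Z'$ vanishes on $\operatorname{Ker}X^\circ$, we can write $A-Z+Z'=\Theta X^\circ+X^\circ\Theta^T$. Take $s=1$ and
$$(X_t,G_t)=(I+t\Theta)\cdot(X^\circ+tZ,\,G),\qquad (X'_t,G'_t)=(X^\circ+tZ',\,G').\qquad ∎$$

**Lemma 2.6.** *Let $(X^k,G^k)\in\mathcal H$ converge to $(\bar X,G)$, let $X'^k\succeq O$, and let $t_k\downarrow0$. Suppose that $(X^k-X'^k)/t_k\to A$ and $-X'^k\bullet G^k/t_k^2\to\mu<\infty$. Then*
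$$\operatorname{Im}(AG)\subset\operatorname{Im}\bar X\qquad\text{and}\qquad \mu\ge-G\bullet(A\bar X^\dagger A).$$

*Proof:* Put $R_k=(-G^k)^{1/2}$ and $R=(-G)^{1/2}$, so that $X^kR_k=O$. For any matrix $\Theta$,
$$\operatorname{tr}\big[(R_k+t_k\Theta)^TX'^k(R_k+t_k\Theta)\big]\ge0 .$$
Dividing by $t_k^2$ and taking the limit gives $\mu\ge2\operatorname{tr}(\Theta^TAR)-\operatorname{tr}(\Theta^T\bar X\Theta)$. The right side is bounded above in $\Theta$ only if $\operatorname{Im}(AR)\subset\operatorname{Im}\bar X$. Now take $\Theta=\bar X^\dagger AR$. ∎

Condition 2.2 is assumed from now on. When one player is fixed, we omit the index $i$ on $\bar X,J,H,\Lambda,W,L,c,q$ and on multipliers.

**Lemma 2.7.** *Assume (b). There is $\rho>0$ such that (5) holds with $C=1/\rho$ for every $\delta^*\in(0,\rho]$, all data in $\mathcal F$ within $\rho$ of $(\bar F,\bar c)$ in $\|\cdot\|_{\delta^*}$, and all their stationary solutions in $U_{\delta^*}$. In particular, such data have at most one stationary solution in $U_{\delta^*}$.*

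*Proof:* Suppose the assertion fails for $\rho=1/k$, with data $(F^k,c^k),(F'^k,c'^k)$ and solutions $x^k,x'^k$. Then $t=t_k=\|x^k-x'^k\|>0$, and the three terms in the parentheses of (5) are $o(t)$. We pass to subsequences freely. Let $(x^k-x'^k)/t\to a$, so that $\|a\|=1$. We show that $a$ is admissible for each player $i$.

The multipliers $y^k=(\lambda^k,G^k)$ and $y'^k=(\lambda'^k,G'^k)$ of this player are bounded, since otherwise a normalized limit would violate Condition 2.2. Let them converge to $y=(\lambda,G)$ and $y'=(\lambda',G')$ in $\Lambda$. Put $\hat y=(y+y')/2\in\Lambda$ and $\Delta y=y^k-y'^k$.

Write $c^k(x^k)=(0,X^k)$ and $c'^k(x'^k)=(0,X'^k)$. Then
$$(0,\Delta X)=c^k(x^k)-c^k(x'^k)+o(t^{1/\nu}). \tag{6}$$
Hence $D\bar h_i(\bar x)a=0$ and $\Delta X/t\to A=D\bar g_i(\bar x)a$.

Let $L^k$ belong to $(F^k,c^k)$. We have $L^k(x^k,y^k)=0$ and $L^k(x'^k,y'^k)=o(t)$. Subtract these relations, expanding both about the midpoint of the two multipliers. With $J_k=\frac12(D_ic^k(x^k)+D_ic^k(x'^k))\to J$, we obtain
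$$J_k^*\Delta y=-tH(\hat y)a+o(t). \tag{7}$$

If $\Delta y/t$ is bounded, let $w$ be its limit. Then $y=y'$, and (R) follows from (2), (7) and Proposition 1.3(i).

Otherwise we may assume $\|\Delta y\|/t\to\infty$ and $\Delta y/\|\Delta y\|\to w=(u,B)\ne0$. Equations (7) and (2) give $w\in W$, and Proposition 1.3(i) gives $\operatorname{Spec}(AB)\subset\mathbf R_+$. Taking limits in (3) yields (C1) if $y=y'$, and (C2) if $y\ne y'$. This settles the class $\mathcal F_c$.

In the class $\mathcal F_s$ we have $A\bullet B=\langle Ja_i,w\rangle=0$, so $AB$ is nilpotent. On the segment from $x'^k$ to $x^k$, $D^2c^k$ tends uniformly to $D^2\bar c(\bar x)$. The trapezoidal rule and (6) therefore give
$$(0,\Delta X)=J_k(x_i^k-x_i'^k)+o(t^2).$$
Take the inner product with $\Delta y$ and use (2) and (7):
$$\frac{-X'^k\bullet G^k}{t^2}+\frac{-X^k\bullet G'^k}{t^2}\ \longrightarrow\ -\langle a_i,H(\hat y)a\rangle .$$
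Both summands are nonnegative, so we may assume that each converges. Lemma 2.6, applied to each, shows that $\operatorname{Im}(AG)$ and $\operatorname{Im}(AG')$ lie in $\operatorname{Im}\bar X$, and that
$$-\langle a_i,H(\hat y)a\rangle\ge-(G+G')\bullet(A\bar X^\dagger A).$$
Thus (S) holds with $\hat y$ and $w$.

In either class $a$ is admissible for all players, contrary to (b). ∎

The next lemma derives existence from uniqueness by invariance of domain, as in [8, 12]. Because multipliers are not unique, we apply this principle to a local version of the natural map of [3].

**Lemma 2.8.** *Statement (b) implies statement (a).*

*Proof:* Fix $i$, and consider the one-player problem on $V_i$ with data $(\xi-\bar x_i,\ \bar c_i(\xi,\bar x_{-i}))$. By Condition 2.2, its only multiplier at $\bar x_i$ is zero. For this problem (R) gives $\|a\|^2+A\bullet B=0$ with $A\bullet B\ge0$, and (S) gives $\|a\|^2\le0$. Hence Lemma 2.7 applies to it. Choose $\delta^*$ small enough for Lemma 2.7 to apply to the original problem and to these $N$ auxiliary problems.

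Let $(z,p)$ be close to $(\bar x_i,\bar x_{-i})$, and let $c$ be $C^2$-close to $\bar c$ on $U_{\delta^*}$. Then the problem with data $(\xi-z,\ c_i(\xi,p))$ has at most one stationary solution within $\delta^*/2$ of $\bar x_i$.

It also has one. By Robinson's stability theorem [1, Theorem 2.87], the distance from $\bar x_i$ to its feasible set tends to zero as $(p,c)\to(\bar x_{-i},\bar c)$. A feasible point nearest to $z$ is therefore close to $\bar x_i$. The Mangasarian–Fromovitz condition persists there, so this minimizer has a multiplier [1, Theorem 3.9]. Denote the solution by $P_i(z,p,c)$.

Fix a small $\tau>0$. For $x$ near $\bar x$ and $(F,c)$ near $(\bar F,\bar c)$, define $\Phi=(\Phi_1,\dots,\Phi_N)$ by
$$\Phi_i(x)=x_i-P_i(x_i-\tau F_i(x),\,x_{-i},\,c).$$
Let $\bar\Phi$ belong to $(\bar F,\bar c)$. Zeros of $\Phi$ are stationary solutions, and $\bar\Phi(\bar x)=0$. By (5) for the auxiliary problems, $\Phi$ is continuous and tends to $\bar\Phi$ uniformly near $\bar x$ as $(F,c)\to(\bar F,\bar c)$.

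If $\bar\Phi(x)=v$, then $x-v$ is a stationary solution for the data
$$F^v(\xi)=\bar F(\xi+v)-v/\tau,\qquad c^v_i(\xi)=\bar c_i(\xi_i,\ \xi_{-i}+v_{-i}).$$
These data lie in $\mathcal F$ and tend to $(\bar F,\bar c)$ as $v\to0$. By Lemma 2.7, $\bar\Phi$ is injective on $U_\delta$ for all small $\delta$.

By invariance of domain, $\bar\Phi(U_\delta)$ contains a closed ball about $0$. For $(F,c)$ close enough to $(\bar F,\bar c)$, the map $v\mapsto v-\Phi(\bar\Phi^{-1}(v))$ sends this ball into itself. A Brouwer fixed point gives a zero of $\Phi$ in $U_\delta$. By Lemma 2.7 it is the only stationary solution in $U_{\delta^*}$. ∎

We turn to necessity.

**Lemma 2.9.** *Let $\mathcal F=\mathcal F_s$.*

*(i) If (R) holds with $y$, then $\operatorname{Im}(AG)\subset\operatorname{Im}\bar X$ and $q(a,y)\le0$. If moreover $y$ is not an extreme point of $\Lambda$, then (S) holds.*

*(ii) If (S) holds, it holds with an extreme point $y=(\lambda,G)$ of $\Lambda$. For such a $y$, the space $\beta$ of $(\bar X,G)$ is nonzero.*

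*Proof:* Write $y$ as a convex combination, with positive weights, of extreme points $y^j=(\lambda^j,G^j)$. Then $\operatorname{Im}G^j\subset\operatorname{Im}G$.

(i) The range inclusion is immediate. The inner product of the last equation of (R) with $a_i$, together with Lemma 1.2, gives $q(a,y)=-A_{\beta\beta}\bullet B_{\beta\beta}\le0$. If $y$ is not extreme, then $y-y^1$ is a nonzero element of $W$. Its matrix part $B^1$ satisfies $\operatorname{Im}(AB^1)\subset\operatorname{Im}\bar X\subset\operatorname{Ker}B^1$, so $(AB^1)^2=O$.

(ii) Since $q$ is affine in $y$, some $y^j$ satisfies $q(a,y^j)\le0$. The other requirements of (S) persist. If $\beta=\{0\}$ for this multiplier, then $y^j\pm\theta w\in\Lambda$ for small $\theta$, contrary to extremality. ∎

**Lemma 2.10.** *Let $d\ne0$, $w\ne0$ and $\langle w,r_1\rangle=\langle r_2,d\rangle$. There is a linear map $E$ with*
$$Ed=r_1,\qquad E^*w=r_2,\qquad \|E\|\le\|r_1\|/\|d\|+\|r_2\|/\|w\|.$$

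*Proof:* Take $E=r_1d^T/\|d\|^2+w\tilde r_2^T/\|w\|^2$, where $\tilde r_2$ is the component of $r_2$ orthogonal to $d$. ∎

The *size* of an affine map $e(x)=e_0+E(x-\bar x)$ is $\|e_0\|+\|E\|$. We write $E_i$ for the restriction of $E$ to $V_i$, and $E_{-i}$ for its restriction to the rivals' variables.

**Definition 2.11.** A vector $d\ne0$ is an *$\varepsilon$-step for player $i$* if there are $(X,G),(X',G')\in\mathcal H$, vectors $y=(\lambda,G)$ and $y'=(\lambda',G')$, and an affine map $e$ of size at most $\varepsilon$ such that the data $(\bar F_i,c)$, with $c=\bar c_i+e$, satisfy
$$c(\bar x+d)=(0,X),\qquad c(\bar x)=(0,X'),$$
$$\|L(\bar x,y')\|\le\varepsilon,\qquad \|L(\bar x+d,y)-L(\bar x,y')\|\le\varepsilon\|d\|.$$
In the class $\mathcal F_s$ we require $E_{-i}=0$.

**Lemma 2.12.** *Let a unit vector $a$ be admissible for player $i$, and let $\varepsilon>0$.*

*(i) In $\mathcal F_s$, $ta$ is an $\varepsilon$-step for all small $t>0$.*

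*(ii) In $\mathcal F_c$, if $a_{-i}\ne0$, there is $\eta_0>0$ such that $ta'$ is an $\varepsilon$-step whenever $0<t<\eta_0$ and $\|a'-a\|<\eta_0$.*

*(iii) In $\mathcal F_c$, if $a_{-i}=0$, there are $\varepsilon$-steps $ta'$ with $t>0$ and $\|a'-a\|$ arbitrarily small.*

*Proof:* Given $(X,G),(X',G'),y,y'$ and $d$, put
$$r_1=(0,X-X')-\big(\bar c(\bar x+d)-\bar c(\bar x)\big),\qquad r_2=\bar L(\bar x,y')-\bar L(\bar x+d,y).$$
If $e_0=(0,X'-\bar X)$ and $Ed=r_1$, then $c$ takes the two required values, and
$$L(\bar x,y')=\bar L(\bar x,y')+E_i^*y',\qquad L(\bar x+d,y)-L(\bar x,y')=E_i^*(y-y')-r_2. \tag{8}$$
Below, $\eta$ is small, $t\le\eta$ is small depending on $\eta$, and the constants in $O(\cdot)$ are independent of both.

*Case (R).* By Proposition 1.3(ii), $(A,B)$ is attained at $(\bar X,G)$ by points $(X_t,G_t)$ and $(X'_t,G'_t)$. Use the multipliers $y_t=(\lambda+tu,G_t)$ and $y'_t=(\lambda,G'_t)$. Let $d=ta'$ with $\|a'-a\|\le\eta$. Then
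$$y_t-y_t'=O(t),\qquad r_1=O(\eta t),\qquad r_2=O(\eta t),$$
the last because $H(y)a+J^*w=0$.

In $\mathcal F_c$ take $E=r_1d^T/\|d\|^2$. In $\mathcal F_s$ take $a'=a$ and, if $a_i\ne0$, take $E_i=r_1d_i^T/\|d_i\|^2$.

If $a_i=0$ in $\mathcal F_s$, then $A=O$ and $\bar XB=O$. Write $B=B^++B^-$ with its positive and negative semidefinite parts. We may choose $X_t=X'_t=\bar X$, $G_t=G+tB^-$ and $G'_t=G-tB^+$. Then $r_1=0$, and we take $E=0$.

In every case $e$ has size $O(\eta)$, and (8) shows that $d$ is an $\varepsilon$-step for small $\eta$.

*Case (S).* We reduce this case to (R). By Lemma 2.9(ii), assume $\beta\ne\{0\}$. We construct a linear map $E:V_i\to Y_i$ and a vector $\tilde w=(\tilde u,\tilde B)$ such that

- $(J+E)a_i=(0,A')$, with $(A',\tilde B)$ attainable at $(\bar X,G)$;
- $E$ and $r=H(y)a+(J+E)^*\tilde w$ are arbitrarily small.

If $a_i=0$, take $\tilde w=sw$ and $E=-w(H(y)a)^T/(s\|w\|^2)$ with $s$ large. Then $A'=O$ and $r=0$.

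If $a_i\ne0$, put $B_1=-\bar X^\dagger AG-GA\bar X^\dagger$, so that $\bar XB_1+AG=O$. Fix a small $\theta>0$ and let
$$v=H(y)a+J^*(0,B_1)-\theta a_i .$$
Then $\langle a_i,v\rangle=q(a,y)-\theta\|a_i\|^2<0$.

The pair $(A,B)$ satisfies (4), so $A_{\beta\beta}B_{\beta\beta}$ is nilpotent. By Proposition 1.3(i), changing only the $\beta\beta$-blocks gives pairs $(A',B')\to(A,B)$ with
$$(A'_{\beta\beta},B'_{\beta\beta})\in\Sigma,\qquad A'\bullet B'=A'_{\beta\beta}\bullet B'_{\beta\beta}>0 .$$
Put $w'=(u,B')$ and $s=-\langle a_i,v\rangle/(A'\bullet B')$. Since $A\bullet B=0$, we have $s\to\infty$. This choice of $s$ is exactly the compatibility condition of Lemma 2.10 for the equations
$$Ea_i=(0,A'-A),\qquad E^*w'=-v/s-J^*w'.$$
Both right sides tend to zero, so there are solutions $E\to0$. Take $\tilde w=(0,B_1)+sw'$. The pair $(A',B_1+sB')$ is attainable by Lemma 1.2(iii), and $r=\theta a_i+E^*(0,B_1)$. This completes the construction.

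Now consider the data
$$F_i^\circ(x)=\bar F_i(x)-E^*y-\langle a,x-\bar x\rangle r,\qquad c^\circ(x)=\bar c(x)+E(x_i-\bar x_i).$$
For them $y$ is a multiplier at $\bar x$, and $a$ satisfies (R) with $\tilde w$. By the first case, $ta$ is an $\varepsilon/2$-step for these data for all small $t$. They differ from $(\bar F_i,\bar c)$ by affine maps, which we may take of size less than $\varepsilon/2$. Hence $ta$ is an $\varepsilon$-step for the original data.

*Cases (C1) and (C2).* In (C1) put $y'=y$. In (C2) put $w=(u,B)=y-y'$. In both cases $w\ne0$ and $J^*w=0$. Take the points and the number $s$ of Lemma 2.5, and put
$$y'_t=(\lambda',G'_t),\qquad y_t=(\lambda'+su,G_t),\qquad \Delta y=y_t-y'_t=s\,(w+O(\eta)).$$
For $d=ta'$ with $a'$ bounded we have
$$r_1=t\,D\bar c(\bar x)(a-a')+O(\eta t),\qquad r_2=-J^*\Delta y+O(t)=O(\eta s). \tag{9}$$

Suppose $a_{-i}\ne0$ and $\|a'-a\|\le\eta$. Take
$$E_i=\frac{\Delta y\,r_2^T}{\|\Delta y\|^2},\qquad E_{-i}=\frac{(r_1-E_id_i)\,d_{-i}^T}{\|d_{-i}\|^2}.$$
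Then $E=O(\eta)$, $Ed=r_1$ and $E_i^*\Delta y=r_2$. By (8), $d$ is an $\varepsilon$-step for small $\eta$.

Suppose $a_{-i}=0$. Since $N\ge2$, there is a unit vector $b\in V$ with $b_i=0$. We may assume $\kappa=\langle w,D\bar c(\bar x)b\rangle\ne0$. Indeed, otherwise we add to $\bar c$ a nonzero multiple of $\langle b,x-\bar x\rangle w$ of size less than $\varepsilon/2$, and replace $\varepsilon$ by $\varepsilon/2$. This changes neither $\bar L$ nor $D\bar c(\bar x)a$.

Let $d=t(a+\theta b)$ with $|\theta|\le1$. By (9),
$$\frac{\langle\Delta y,r_1\rangle-\langle r_2,d_i\rangle}{st}=-\kappa\theta+O(\eta).$$
The left side is continuous in $\theta$, so it vanishes at some $\theta=O(\eta)$. For this $\theta$ we have $r_1=O(\eta t)$. Lemma 2.10 gives $E_i=O(\eta)$ with $E_id_i=r_1$ and $E_i^*\Delta y=r_2$. Take $E_{-i}=0$ and apply (8). ∎

*Proof of Theorem 2.4:*

Lemmas 2.7 and 2.8 show that (b) implies (a) and (5). The implication from (a) to (c) is immediate.

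Suppose that (b) fails. Admissibility is invariant under positive scaling, so some unit vector $a$ is admissible for all players. Let $\varepsilon>0$. By Lemma 2.12, some $d$ with $0<\|d\|<\varepsilon$ is an $\varepsilon$-step for all players at once. In $\mathcal F_c$ this uses the fact that $a_{-i}=0$ holds for at most one player.

Let $c_i,y_i,y'_i$ be as in Definition 2.11. We remove the remaining errors by an affine change of $F$, a device familiar from the theory of strong regularity [7]. Put
$$v=\big(L_i(\bar x,y'_i)\big)_i,\qquad r=\big(L_i(\bar x+d,y_i)\big)_i-v,\qquad S=\frac{rd^T+dr^T}{\|d\|^2}-\frac{\langle r,d\rangle\,dd^T}{\|d\|^4}.$$
Then $S$ is self-adjoint, $Sd=r$, and both $v$ and $S$ are $O(\varepsilon)$. For
$$F(x)=\bar F(x)-v-S(x-\bar x),$$
both $\bar x$ and $\bar x+d$ are stationary solutions of $\mathbf{Eq}(F,c)$. Since $\varepsilon$ is arbitrary, (c) fails. ∎

## 3. Programs, Games and Examples

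**Corollary 3.1.** *Assume Condition 2.2.*

*(i) Let $\bar F_i=D_i\bar f_i$ with $\bar f_i\in C^2$. In either class, (b) is necessary and sufficient for strong stability under $C^2$ perturbations of the costs and the constraints.*

*(ii) Consider the program*
$$\text{minimize } f(X)\quad\text{subject to } X\succeq O,\ h(X)=0,$$
*in which only $(f,h)$ is perturbed, as in [12]. A stationary solution is strongly stable if and only if no nonzero $a\in\operatorname{Ker}D\bar h(\bar X)$ satisfies (R) or (S), where $N=1$ and $A=a$.*

*Proof:* Sufficiency is contained in Theorem 2.4. For necessity in (i), note that the perturbations of $F$ in (c) arise by adding one quadratic polynomial to all the costs.

In (ii), if the criterion fails, we obtain data $(f,h,g)$ with two stationary solutions near $\bar X$. Here $g$ is affine and arbitrarily close to the identity. The pair $(f\circ g^{-1},h\circ g^{-1})$ is then arbitrarily $C^2$-close to $(\bar f,\bar h)$ on any fixed ball. Its program also has two stationary solutions near $\bar X$. ∎

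**Remark 3.2.** Part (ii) answers Problem 3.1 of [12] under the Mangasarian–Fromovitz condition. By Lemma 2.9, only extreme multipliers need to be tested in $\mathcal F_s$. The same lemma recovers Theorem 2.21 of [12], whose hypothesis makes $q$ positive on all nonzero $a\in\operatorname{Ker}D\bar h(\bar X)$ with $A_{\gamma\gamma}=O$.

For a program with scalar constraints and linearly dependent active gradients, strong stability forces the strong second-order sufficient condition [8]. The first example shows that no such positivity is forced in our setting.

**Example 3.3.** Let $N=1$, $V=\mathbf R^2$, $\bar x=0$, and
$$\bar F(x)=Mx,\qquad M=\begin{pmatrix}1&m\\0&1\end{pmatrix},\qquad \bar g(x)=\begin{pmatrix}x_1&0\\0&x_2\end{pmatrix},$$
where $\bar g$ is regarded as one block of order two. Then $\Lambda=\{O\}$, and $W$ consists of the matrices with zero diagonal. So $\bar x$ is degenerate, and Condition 2.2 holds.

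Both (R) and (S) require $a^TMa\le0$. For $a\neq0$ this forces $a_1a_2\ne0$, which excludes the nilpotency in (S). In (R),
$$AB=\begin{pmatrix}p_1&a_1b\\a_2b&p_2\end{pmatrix},\qquad p_j=-a_j(Ma)_j,$$
with $b$ free. If $a_1a_2>0$, a nonnegative spectrum requires $p_1,p_2\ge0$, whereas $p_2=-a_2^2$. If $a_1a_2<0$, we can choose $b$ so that $AB$ has the double eigenvalue $-a^TMa/2$.

Hence $\bar x$ is strongly stable if and only if $m<2$. For $m<-2$ it is strongly stable although $q$ is indefinite.

**Example 3.4.** Let $M$ be an $N\times N$ matrix, and let
$$x_i=(\xi_i,\zeta_i),\qquad \bar F_i(x)=((M\xi)_i,\,1),\qquad \bar x=0.$$
This is a game with quadratic costs. If player $i$ has the single constraint $\zeta_i\ge0$, only (R) occurs, and $\bar x$ is strongly stable exactly when $\det M\ne0$.

Now write each constraint twice, as two blocks of order one. For $a=(\xi,\zeta)$, conditions (R) and (S) force $\zeta_i=0$, and then $A=O$. Theorem 2.4 gives three different answers.

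- In $\mathcal F_s$, $a$ is admissible for player $i$ exactly when $\zeta_i=0$ and $\xi_i(M\xi)_i\le0$. By [4], $\bar x$ is strongly stable if and only if all principal minors of $M$ are positive.
- If all players are merged into one variational inequality, $\bar x$ is strongly stable if and only if $M+M^T$ is positive definite.
- In $\mathcal F_c$, every $(\xi,0)$ satisfies (C1) for all players, so $\bar x$ is never strongly stable.

This example also shows that the exponent $1/2$ in (5) is sharp for $\mathcal F_s$. Take $N=1$ and $M=1$, and replace the second constraint by $\zeta\ge\tau\xi+b$. The solution has $\xi=0$ for $b=0$, and $\xi=-\tau$ for $b=\tau^2$.

**Example 3.5.** Degenerate solutions can nevertheless be strongly stable in $\mathcal F_c$. Let player $i$ minimize $x_i\in\mathbf R$ subject to $x_iI-C_i(x_{-i})\succeq O$, where $C_i$ is linear with values in one block of order at least two. At $\bar x=0$, every $G\preceq O$ of trace $-1$ is a multiplier.

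Let $A=a_iI-C_i(a_{-i})$. If $A$ is definite, none of (R), (C1), (C2) can hold. Otherwise take orthonormal eigenvectors $v,v'$ for its least and greatest eigenvalues. Then (C2) holds with $G=-vv^T$ and $G'=-v'v'^T$.

Thus $\bar x$ is strongly stable in $\mathcal F_c$ if and only if, for every $a\ne0$, at least one of the matrices $a_iI-C_i(a_{-i})$ is definite. This holds, for instance, when all $C_i$ are small.

## 4. Conclusions

Under the Mangasarian–Fromovitz condition for each player, strong stability of a stationary solution of (1) is decided by an explicit condition on the Jacobians and Hessians at that solution. This holds for separate and for coupled constraints, and in both cases strong stability implies the estimate (5). The two criteria differ only for degenerate players.

Our necessity proof for the coupled class uses the freedom to let every player's constraints depend on every rival. The intermediate cases remain open.

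**Problem 4.1.** Characterize strong stability when the constraints of each player, and their perturbations, may depend only on a prescribed set of rivals.
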